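# Transformers for Quadratic Programming without Row Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tire, Zhang, Taga and Oymak (2026) solve quadratic programs (QPs) with linear attention by turning each row of the Hessian $A$ into a token and tagging it with a one-hot identifier. We ask what these identifiers are worth. They carry no information, because a positive definite matrix is determined by the unordered set of its rows. What they buy is acceleration. Let $\kappa$ be the condition number, and suppose that attention reads the rows without rewriting them. We show that the optimal linear rate without identifiers is exactly $(\kappa-1)/(\kappa+1)$ per layer, for unconstrained, $\ell_1$-penalized and $\ell_1$-constrained programs alike. A new proximal method attains this rate with one weight-tied block and uses only products with $A^2$. The lower bound allows arbitrary feed-forward computation on the solver's state and positional encodings of nearly full rank. If the rows may be rewritten, linear attention can compute the missing identifiers in $\log_3\kappa+O(1)$ layers, which is optimal for attention-only networks of any width.

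## 1 Introduction

Many problems in estimation and portfolio selection have the form
$$\min_x\ \tfrac12x^\top Ax+b^\top x+g(x),\tag{1}$$
where $A\succ0$ is often a covariance matrix and the convex function $g$ expresses a penalty or a constraint. Tire et al. (2026) show that linear attention can run first-order methods for (1) from the rows $a_1,\dots,a_n$ of $A$. Their tokens are $[a_i;e_i]$, where the standard basis vector $e_i$ identifies the row. A head with key $a_i$ and value $e_i$ then returns $\sum_i\langle a_i,x\rangle e_i=Ax$.

Our question concerns the second half of this token: *can a transformer solve the program without being told which row is which, and at what cost in depth?* The question is particular to row tokenization. In in-context regression, reordering the examples leaves the problem unchanged, whereas reordering the rows of $A$ changes the matrix. All four constructions of Tire et al. use the identifiers, although the tokens described for their neural QP solver are the bare rows.

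The starting point is that $\sum_ia_ia_i^\top=A^2$ does not depend on the order of the rows. A head over bare rows therefore multiplies by $A^2$, and the solver must minimize a quadratic whose Hessian is the square root of the matrix it can apply. Approximating this square root inside each step of an accelerated method costs $\tilde O(\kappa^{3/2})$ layers. We show that the square root and the minimization can be carried out together, at the same linear rate as the square root alone. We make three contributions.

- **An identifier-free solver.** One looped block solves (1) at rate $\rho=(\kappa-1)/(\kappa+1)$ for every closed convex $g$, with one proximal step per layer. This is the rate of optimally tuned gradient descent *with* identifiers.
- **A matching barrier.** No linear-attention solver that leaves the bare rows unchanged has a better rate in high dimension. For unconstrained programs we identify the minimax error exactly at every depth.
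- **Recovery of the identifiers.** If the rows can be updated, $\log_3\kappa+O(1)$ layers turn each $a_i$ into $e_i$. An attention-only network cannot do this faster.

Removing the identifiers thus has the same effect on depth as squaring the condition number.

## 2 Related Work

**Transformers as Optimizers.** Linear attention can emulate gradient descent and can whiten its context (von Oswald et al., 2023). Giannou et al. (2024) implement Newton's iteration for matrix inversion from prompts that contain identity blocks. Roy and Karmakar (2026) bound the depth of linear attention by counting polynomial degree, an argument we also use. The closest work is Tire et al. (2026), whose feed-forward modules we reuse. They also prove a parity barrier for pure-data tokens under a global sign flip. Section 4 replaces that flip by a reflection, which remains a symmetry when constant channels are present.

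**Matrix Square Roots.** Krylov and quadrature methods for applying $H^{\pm1/2}$ to a fixed vector are well developed (Hale et al., 2008; Pleiss et al., 2020), and they cover the case $g=0$. For constrained problems, the idea of trading a square root for auxiliary variables is familiar from the extension method for fractional obstacle problems (Caffarelli and Silvestre, 2007; Nochetto et al., 2015). Our lifting instead comes from Laplace's integral for the Legendre polynomials (Szegő, 1975). Its new feature is that the lifted proximal step is a contraction with exactly the optimal factor, for every $g$. Polar factors are commonly computed by Newton–Schulz iterations (Higham, 2008), and Amsel et al. (2025) determine the optimal compositions of odd polynomials. We compare with these in Section 4.

**Oracle Lower Bounds.** Our adversary follows the resisting-oracle method of Nemirovsky (1992). The approximation problem that it produces has known asymptotics (Eremenko and Yuditskii, 2007). We prove the nonasymptotic estimates we need.

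## 3 Theoretical Results

### 3.1 Problem Setup

**Notation.** Norms are Euclidean or spectral unless marked. The constants $0<\mu<L$ are known, and $\mathcal A$ is the set of symmetric $n\times n$ matrices with $\mu I\preceq A\preceq LI$. We write
$$\kappa=\frac L\mu,\qquad \gamma=\frac2{L+\mu},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\quad \frac2\kappa\le\ln\frac1\rho\le\frac2{\kappa-1}.$$

**Quadratic programs.** In (1), $g$ is proper, closed and convex, and $x^\star$ is the minimizer. The four cases of Tire et al. are:

- (U): $g=0$.
- (R): $g=\lambda\|\cdot\|_1$.
- (C): $g$ is the indicator of $\{\|x\|_1\le B\}$.
- (LC): $g$ is the indicator of $\{Cx\preceq d\}$.

For a fixed $g$, the *error* of a solver is the least $\epsilon$ such that its output satisfies $\|\hat x-x^\star\|\le\epsilon\|x^\star\|$ for all $A\in\mathcal A$ and all $b$.

**Tokens.** The *row tokens* are $[a_i;\pi_i]$, where $\pi_i$ is a fixed positional encoding with first entry $1$. Let $\Pi$ be the matrix with rows $\pi_i^\top$. The rows are *anonymous* if $\pi_i=1$, and *identified* if $\pi_i$ contains $e_i$. All other tokens are *work tokens*. Their initial contents may depend on $b$ and $g$ but not on $A$.

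**Architectures.** A linear-attention head adds $\sum_j\langle W_Qz,W_Kz_j\rangle W_Vz_j$ to a token $z$. It may be masked to row tokens or to work tokens. Depth counts attention layers. We consider two models.

- A *read-only transformer* never changes its row tokens. Before and after each attention layer it may apply any deterministic map to its work tokens. We let $h$ bound the number of (head, work token) pairs in a layer. The constructions of Tire et al. are read-only.
- An *attention-only transformer* may update every token, but its token-wise maps are affine and are the same for all rows. Its width and number of heads are unrestricted.

With identifiers, one head supplies $Ax$. Accelerated proximal gradient descent (Beck, 2017, Section 10.7) then gives a read-only solver of depth $O(\sqrt\kappa\log(\kappa/\epsilon))$. Table 1 compares this with our results.

**Table 1.** Depth for error $\epsilon$. The first line assumes $\kappa\ge2$, $\epsilon\le\kappa^{-2}$ and large $n$. The second fixes $\epsilon\le1/4$.

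| Architecture | Programs | Identified rows | Anonymous rows |
|---|---|---|---|
| Read-only | (U), (R), (C) | $O(\sqrt\kappa\log\frac1\epsilon)$ | $\Theta(\kappa\log\frac1\epsilon)$ |
| Attention-only | (U) | at most $\frac12\log_3\kappa+O(1)$ | $\log_3\kappa\pm O(1)$ |

### 3.2 Information in Anonymous Rows

The rows determine their order collectively, but in general not individually.

**Proposition 3.1.** *Every $A\in\mathcal A$ is determined by the unordered set of its rows. For $n\ge2$, a map $\phi:\mathbb R^n\to\{1,\dots,n\}$ with $\phi(a_i)=i$ for all $A\in\mathcal A$ and all $i$ exists if and only if $\kappa<3+2\sqrt2$.*

*Proof.* The matrix $A$ is the positive square root of $\sum_ia_ia_i^\top$.

The diagonal of $(A-\mu I)(LI-A)\succeq0$ gives
$$(L+\mu)A_{ii}\ge\|a_i\|^2+L\mu\ge2\sqrt{L\mu}\,\|a_i\|.$$
If $\kappa<3+2\sqrt2$, then $A_{ii}>\|a_i\|/\sqrt2$, so $i$ is the position of the largest entry of $a_i$.

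Conversely, $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ have condition number $3+2\sqrt2$ and contain the row $(1,1)$ in different positions. Rescale both and pad them with $\mu I_{n-2}$. ∎

### 3.3 Sparse QPs via Single-Block Attention over Anonymous Rows

**Proposition 3.2.** *For every $\delta\in(0,\frac12]$ there is a read-only block over anonymous rows with one work token, $O(\log(2\kappa)\log(\kappa/\delta))$ heads and one evaluation of $\operatorname{prox}_{\gamma g}$, whose output after $k$ repetitions satisfies*
$$\|x_k-x^\star\|\le\big(2\kappa^{1/4}\rho^k+\delta\big)\|x^\star\|.$$

*Construction.* A head with query $p$, key $a_i$ and value $a_i$ returns $A^2p$. It therefore gives $Tp$, where
$$T=\frac{(L^2+\mu^2)I-2A^2}{L^2-\mu^2},\qquad -I\preceq T\preceq I.$$
Take the $M$ nodes $t_j\in[0,1]$ and weights $w_j>0$ of Lemma A.1, with $\sum_jw_j=1$. The work token stores $b$, $x$, and registers $p_j,q_j,s_j\in\mathbb R^n$ that start at zero. One layer of $2M$ heads computes all $Tp_j$ and $Ts_j$. The token-wise part then sets
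$$
\begin{aligned}
\bar p_j&=\rho\,(Tp_j+t_jTs_j-t_jq_j), & q_j^+&=\rho\,(p_j+s_j), & s_j^+&=\rho\,(Tp_j+Ts_j),\\
y&=\textstyle\sum_jw_j\bar p_j, & x^+&=\operatorname{prox}_{\gamma g}(y-\gamma b), & p_j^+&=\bar p_j+x^+-y.
\end{aligned}\tag{2}
$$
The proximal step is the only nonlinearity. For (R) it is the soft-thresholding network of Tire et al., and for (C) it is their threshold loop.

In suitable complex coordinates, the first line of (2) multiplies the $j$th group of registers by $\rho U_j$, where $U_j=T+\mathrm i\sqrt{t_j(I-T^2)}$ has norm at most one. The second line is nonexpansive, so the block is a $\rho$-contraction. The weights make $\gamma\sum_jw_j\operatorname{Re}(I-\rho U_j)^{-1}$ close to $A^{-1}$, which places the fixed point close to $x^\star$. Appendix A.1 gives the full proof. ∎

**Linear constraints.** For (LC) the proximal step is a projection, and it needs no identifiers either. Give each constraint a work token $[c_j;d_j;\lambda_j]$. To project a point $v$, loop
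$$x\leftarrow v-\textstyle\sum_j\lambda_jc_j,\qquad \lambda_j\leftarrow[\lambda_j+\eta(c_j^\top x-d_j)]_+,\qquad 0<\eta\le\|C\|^{-2}.$$
Each assignment uses one head among the work tokens. The loop is projected gradient ascent on the dual of the projection problem, so $x$ converges to the projection. These inner layers are additional to the $k$ counted above.

### 3.4 Acceleration Barrier for Read-Only Rows

Define
$$E_k=\min_{\deg P\le k}\ \max_{a\in[\mu,L]}\big|1-aP(a^2)\big|.$$

**Proposition 3.3.** *Let $n\ge\operatorname{rank}\Pi+(h+1)k+3$. Every read-only transformer of depth $k$ has error at least $E_k$ on each of (U), (R) and (C). On (U), one head per layer attains $E_k$. Moreover,*
$$E_k\ge\max\Big\{\rho^{2k+1},\ \frac{\rho^{k+1}}{2\sqrt{k+1}}\Big\}.\tag{3}$$

The proof, in Appendix A.2, hides a chain of orthonormal directions in $A^2$. Each layer uncovers at most one further direction, even when it makes many queries in parallel. In particular, while $(h+1)k+3\le n/2$, an encoding of rank $n/2$ gives the same minimax error on (U) as no encoding.

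Taking $\delta=\epsilon/2$ in Proposition 3.2 and comparing with (3) gives our main result.

**Theorem 3.4.** *Consider read-only solvers over anonymous rows whose depth and number of queries per layer do not depend on $n$. For each of (U), (R) and (C), the least depth that gives error $\epsilon$ in every dimension is*
$$(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln\frac{\kappa+1}{\kappa-1}}\qquad\text{as }\epsilon\to0.$$
*It is $\Theta(\kappa\log(1/\epsilon))$ uniformly over $\kappa\ge2$ and $\epsilon\le\kappa^{-2}$.*

One might try to avoid the barrier by storing $b_i$ next to $a_i$, as one stores a label in regression. This succeeds for (U) and fails for (R).

**Proposition 3.5.** *Suppose that the row tokens are $[a_i;1;b_i]$ and that the work tokens still have access to $b$. Then a read-only transformer solves (U) in depth $O(\sqrt\kappa\log(2/\epsilon))$. On (R), if $n\ge(h+1)k+5$, every read-only transformer of depth $k$ has error at least $E_k/(8\kappa\sqrt n)$.*

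Since $n$ need only be of order $hk$, the rate on (R) still cannot beat $\rho$ when $h$ is polynomial in $k$. The proof is in Appendix A.3.

## 4 Recovering the Identifiers with Linear Attention

We now let attention rewrite the rows. Since $e_i=A^{-1}a_i$, the identifier of a row is the solution of (U) with $b=-a_i$. One network can therefore label the rows and solve the program. We say that a network *labels the rows to accuracy $\epsilon$* if $\|Y-I\|\le\epsilon$ for all $A\in\mathcal A$, where row $i$ of $Y$ is the output at the token that held $a_i$.

**Proposition 4.1.** *Let $\epsilon\le1/4$. An attention-only transformer with two heads, width $O(n)$ and depth at most $\log_3\kappa+\log_2\ln(1/\epsilon)+11$ labels anonymous rows to accuracy $\epsilon$ and solves (U) with error at most $\epsilon$.*

*Construction.* Write an eigenvalue of $A/L$ as $\sin\theta$. A head multiplies three registers, so one layer can triple the angle. We accumulate the nonnegative terms $\sin^2(3^j\theta)/(3^j\sin\theta)$. Once $3^j\ge\kappa$, their sum lies between two absolute constants, and Newton–Schulz steps drive it to one. Appendix B.1 gives the full proof. ∎

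For $\epsilon=1/4$, the ReLU map $y\mapsto2[y-\frac14]_+-2[y-\frac34]_+$ rounds the labels to exact one-hot vectors. Any solver for identified rows, accelerated or not, can then run unchanged.

For comparison, an optimal cubic Newton–Schulz step reduces the condition number by a factor of at most $3\sqrt3/2$ (see Amsel et al., 2025). Composing such steps takes about $1.15\log_3\kappa$ layers. The extra registers lower the leading constant to $1$, and no further improvement is possible.

**Proposition 4.2.** *Let $\operatorname{rank}\Pi<n$ and $\epsilon<1$. An attention-only transformer that labels the rows to accuracy $\epsilon$, or solves (U) with error at most $\epsilon$, has depth $\ell$ satisfying*
$$3^\ell\ge\tfrac12(\kappa-1)\ln(1/\epsilon).$$
*With identified rows, (U) can be solved whenever $3^\ell\ge\frac12\sqrt\kappa\ln(2/\epsilon)$.*

The proof is in Appendix B.2.

## 5 Conclusion

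Row identifiers are not needed to solve a strongly convex QP with linear attention. A read-only solver without them can match the rate of gradient descent, including under penalties and constraints, but it cannot accelerate. A solver that rewrites its rows can compute the identifiers in logarithmic depth.

These results concern what the weights can represent, and we have not studied training. The lower bounds do not cover softmax attention or nonlinear maps applied to the rows. The upper and lower error bounds for (R) and (C) differ by a factor $O(\kappa^{1/4}\sqrt k)$ when $\kappa\ge2$. It also remains open whether a fixed number of heads can achieve linear convergence on these two programs over anonymous read-only rows.

## A Proofs of the Results in Section 3

### A.1 Full Proof of the Identifier-Free Construction

**Lemma A.1.** *For $\eta\in(0,1)$ there are $M=O(\log(2\kappa)\log(2/\eta))$ nodes $t_j\in[0,1]$ and weights $w_j>0$ with $\sum_jw_j=1$ such that*
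$$\omega(z):=\sqrt{1+z}\,\sum_j\frac{w_j}{1+t_jz}\in\Big[\frac1{1+\eta},\,1+\eta\Big]\qquad\text{for all }z\in[0,\kappa].$$

*Proof.* Let $\alpha$ be the law of $\cos^2\varphi$ for a uniform angle $\varphi$, and let $f(t)=1/(1+tz)$. Then $\int f\,d\alpha=(1+z)^{-1/2}$.

Put $K=\lceil\log_2\kappa\rceil$. Split $[0,1]$ into $[0,2^{-K}]$ and the intervals $[2^{-i},2^{1-i}]$ for $1\le i\le K$. On each piece use the $N$-point Gauss rule for the restriction of $\alpha$. This rule has nodes in the piece, has positive weights, and is exact for polynomials of degree below $2N$. In particular, all the weights together sum to one.

On a piece with midpoint $c$, write $f(t)=f(c)/(1+u)$ with $u=(t-c)z/(1+cz)$. On the dyadic pieces $|t-c|\le c/3$. On the first piece $|t-c|\le c$ and $cz\le1/2$. In both cases $|u|\le1/3$.

The polynomial $P=f(c)\sum_{i<2N}(-u)^i$ equals $(1-u^{2N})f$, so $(1-9^{-N})f\le P\le f$. Hence both the integral of $f$ over the piece and its quadrature lie between $\int P\,d\alpha$ and $(1-9^{-N})^{-1}\int P\,d\alpha$. Sum over the pieces and take the least $N$ with $(1-9^{-N})^{-1}\le1+\eta$. ∎

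*Proof of Proposition 3.2.* Apply the lemma with $\eta=\delta/(2\sqrt\kappa)\le1/4$.

**Contraction.** Let $S=(I-T^2)^{1/2}$, a matrix used only in the analysis. The relation $s_j=Tq_j$ holds initially and after every update (2). Define
$$\xi_j=p_j+\mathrm i\sqrt{t_j}\,Sq_j,\qquad U_j=T+\mathrm i\sqrt{t_j}\,S,\qquad \|\xi\|_w^2=\sum_jw_j\|\xi_j\|^2.$$
We have $\bar p_j=\rho(Tp_j-t_jS^2q_j)$ and $q_j^+=\rho(p_j+Tq_j)$. So the first line of (2) reads
$$\bar p_j+\mathrm i\sqrt{t_j}\,Sq_j^+=\rho U_j\xi_j.$$
Also $U_j^*U_j=T^2+t_jS^2\preceq I$.

The second line of (2) replaces the weighted mean $y$ of the real parts by $\operatorname{prox}_{\gamma g}(y-\gamma b)$. It leaves unchanged the deviations from that mean and the imaginary parts. These three components are orthogonal for $\|\cdot\|_w$, and a proximal map is nonexpansive.

Thus the block acts on $\xi$ by a map of $(\mathbb C^n)^M$ that is a $\rho$-contraction. Let $\xi^\circ$ be its fixed point, with associated values $x^\circ$ and $y^\circ$. The output is $x=\operatorname{Re}\sum_jw_j\xi_j$ and the initial state is zero, so
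$$\|x_k-x^\circ\|\le\rho^k\|\xi^\circ\|_w.\tag{4}$$

**The fixed point.** Put $v=x^\circ-y^\circ\in\mathbb R^n$. Then $\xi_j^\circ=(I-\rho U_j)^{-1}v$, and
$$x^\circ=Rv,\qquad R=\sum_jw_j\operatorname{Re}(I-\rho U_j)^{-1}.$$
Consider an eigenvector of $A$ with eigenvalue $a$, and let $\tau$ be its eigenvalue for $T$. The definitions give
$$(1-\rho\tau)^2+\rho^2(1-\tau^2)=\gamma^2a^2,\qquad 1-\rho\tau=\frac{2(L\mu+a^2)}{(L+\mu)^2}.\tag{5}$$
With $z=\rho^2(1-\tau^2)/(1-\rho\tau)^2$, it follows that
$$\sqrt{1+z}=\frac{\gamma a}{1-\rho\tau}=\frac{(L+\mu)a}{L\mu+a^2}\le\frac{L+\mu}{2\sqrt{L\mu}}\le\sqrt\kappa.$$
So $z\in[0,\kappa]$, and the corresponding eigenvalue of $R$ is
$$\sum_j\frac{w_j(1-\rho\tau)}{(1-\rho\tau)^2+t_j\rho^2(1-\tau^2)}=\frac1{1-\rho\tau}\sum_j\frac{w_j}{1+t_jz}=\frac{\omega(z)}{\gamma a}.$$
Therefore $v=\gamma\tilde Ax^\circ$, where $\tilde A$ has the eigenvectors of $A$ and eigenvalues $a/\omega(z)$. The proximal optimality condition $y^\circ-\gamma b-x^\circ\in\gamma\,\partial g(x^\circ)$ becomes
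$$0\in\tilde Ax^\circ+b+\partial g(x^\circ).$$

**Distance to the solution.** Let $e=x^\circ-x^\star$ and $\|u\|_{\tilde A}^2=u^\top\tilde Au$. Monotonicity of $\partial g$ gives $\langle\tilde Ax^\circ-Ax^\star,e\rangle\le0$. Since $|\omega-1|\le\eta$,
$$\|e\|_{\tilde A}^2\le e^\top(A-\tilde A)x^\star\le\eta\,\|e\|_{\tilde A}\|x^\star\|_{\tilde A}.$$
The condition number of $\tilde A$ is at most $(1+\eta)^2\kappa$. Hence
$$\|e\|\le\eta(1+\eta)\sqrt\kappa\,\|x^\star\|\le\delta\|x^\star\|.\tag{6}$$

**Size of the fixed point.** In the same eigenbasis,
$$\|\xi^\circ\|_w^2=v^\top(I-\rho T)^{-1}Rv=x^{\circ\top}(I-\rho T)^{-1}R^{-1}x^\circ.$$
The last matrix has eigenvalues $\sqrt{1+z}/\omega(z)\le\frac54\sqrt\kappa$. By (6), $\|x^\circ\|\le\frac32\|x^\star\|$. So $\|\xi^\circ\|_w\le2\kappa^{1/4}\|x^\star\|$, and (4) and (6) give the claim. ∎

### A.2 Full Proof of the Acceleration Barrier

**Lemma A.2.** *Let $n\ge\operatorname{rank}\Pi+(h+1)k+3$. Fix a read-only transformer of depth $k$, its initial work tokens, and a unit vector $v_0$ with $\Pi^\top v_0=0$. Then there are $A\in\mathcal A$ and a unit vector $v$ such that, with $\hat x$ the output on $A$,*
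$$A\Pi=\mu\Pi,\qquad \Pi^\top v=0,\qquad v^\top\hat x=0,\qquad |v^\top A^{-1}v_0|=E_k\|A^{-1}v_0\|.$$

*Proof.* **The chain.** The functions $a,a^3,\dots,a^{2k+1}$ form a Haar system on $[\mu,L]$. By the alternation theorem (Cheney, 1966), the optimal residual $1-aP(a^2)$ takes the values $\pm E_k$ with alternating signs at points $\sigma_0<\dots<\sigma_{k+1}$ of $[\mu,L]$.

The numbers $\nu_i=\prod_{j\ne i}(\sigma_i^2-\sigma_j^2)^{-1}$ also alternate in sign, and $\sum_i\nu_i\sigma_i^{2l}=0$ for $0\le l\le k$. Define
$$D=\operatorname{diag}(\sigma_i),\qquad \beta_i=\sqrt{|\nu_i|\sigma_i},\qquad \psi_i=\operatorname{sign}(\nu_i)\sqrt{|\nu_i|/\sigma_i}.$$
Then $\psi\perp D^{2l}\beta$ for $l\le k$, and $\|\psi\|^2=\|D^{-1}\beta\|^2=\sum_i|\nu_i|/\sigma_i$. Moreover,
$$|\psi^\top D^{-1}\beta|=\Big|\sum_i\frac{\nu_i}{\sigma_i}\big(1-\sigma_iP(\sigma_i^2)\big)\Big|=E_k\|\psi\|\,\|D^{-1}\beta\|.$$
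Orthonormalize $\beta,D^2\beta,\dots,D^{2k+2}\beta$. In the resulting basis, indexed by $0,\dots,k+1$, the matrix $D^2$ becomes a tridiagonal matrix $J$. The last basis vector is $\pm\psi/\|\psi\|$. Thus
$$|(J^{-1/2}e_0)_{k+1}|=E_k\|J^{-1/2}e_0\|.\tag{7}$$

**The adversary.** We choose $V=[v_0,\dots,v_{k+1}]$ with orthonormal columns and $\Pi^\top V=0$, and set
$$A=VJ^{1/2}V^\top+\mu(I-VV^\top)\in\mathcal A.$$
A head sees the row tokens only through
$$\sum_i[a_i;\pi_i][a_i;\pi_i]^\top=\begin{pmatrix}A^2&\mu\Pi\\ \mu\Pi^\top&\Pi^\top\Pi\end{pmatrix}.$$
So a layer depends on $V$ only through at most $h$ products $A^2u$. Its queries $u$ are determined by the earlier layers.

For $l=1,\dots,k$, once the queries of layer $l$ are determined, choose $v_l$ orthogonal to the columns of $\Pi$, to $v_0,\dots,v_{l-1}$, and to all queries so far. Each query $u$ of layer $l$ will then be orthogonal to $v_l,\dots,v_{k+1}$. Since $J$ is tridiagonal,
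$$A^2u=\mu^2u+V(J-\mu^2I)V^\top u$$
depends only on $v_0,\dots,v_l$. Later choices therefore do not change earlier answers.

After layer $k$ the output $\hat x$ is determined. Choose $v=v_{k+1}$ by the same rule and also orthogonal to $\hat x$. This imposes at most $\operatorname{rank}\Pi+(h+1)k+2<n$ linear conditions. Finally $A^{-1}v_0=VJ^{-1/2}e_0$, so (7) gives the last identity. ∎

*Proof of Proposition 3.3.* Take $b=-cv_0$ with $c>0$ and apply the lemma. For (U),
$$\|\hat x-x^\star\|\ge|v^\top x^\star|=E_k\|x^\star\|.$$
For (C), take $c\le\mu B/\sqrt n$, so that the unconstrained minimizer is feasible. For (R), the minimizer is within $\lambda\sqrt n/\mu$ of $-A^{-1}b$, whose norm is at least $c/L$. Letting $c\to\infty$ gives the same bound on the error.

For the upper bound on (U), Horner's rule computes $-P(A^2)b$ with one head in each of $k$ layers. It remains to prove (3). Let $P$ be optimal and write $E=E_k\le\rho<1$.

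**First estimate.** The polynomial $1-tP(t)^2/(1+E^2)$ has degree at most $N=2k+1$. It equals $1$ at $t=0$ and is bounded in absolute value by $2E/(1+E^2)$ on $[\mu^2,L^2]$. We have $(L^2+\mu^2)/(L^2-\mu^2)=(\rho+\rho^{-1})/2$, so the extremal property of Chebyshev polynomials gives
$$\frac{2E}{1+E^2}\ge\frac{2\rho^N}{1+\rho^{2N}}.$$
Hence $E\ge\rho^{2k+1}$.

**Second estimate.** Put $m=k+1$ and parametrize $[\mu,L]$ by $\gamma a=|1-\rho e^{\mathrm i\theta}|$. With $c_i=4^{-i}\binom{2i}i$, the binomial series shows that $F(\theta)=1/(\gamma a)$ has Fourier coefficients
$$F_j=\sum_{i\ge0}c_ic_{i+|j|}\,\rho^{2i+|j|}.$$
These are positive and decrease in $|j|$. Since $c_{i+m}\ge c_ic_m$ and $c_m\ge1/(2\sqrt m)$, we have $2F_m\ge F_0\rho^m/\sqrt m$.

The function $Q(\theta)=P(a^2)/\gamma$ is a trigonometric polynomial of degree below $m$, and $|F-Q|\le EF$. Average $(-1)^l(F-Q)(\pi l/m)$ over $l=0,\dots,2m-1$. This keeps only the frequencies that are odd multiples of $m$, so
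$$G:=2(F_m+F_{3m}+\cdots)\le E\,(F_0+2F_{2m}+2F_{4m}+\cdots)\le E\,(F_0+G).$$
Since $G/F_0\ge\rho^m/\sqrt m$ and $\rho^m/\sqrt m\le1$, we conclude that $E\ge\rho^m/(2\sqrt m)$. ∎

### A.3 Full Proof for Rows that Carry $b_i$

For (U), a head with constant query, key $b_i$ and value $a_i$ returns $Ab$. Horner's rule in $A^2$, with coefficients in the span of $b$ and $Ab$, then evaluates $P(A)b$ for any $P$ of degree at most $2k-1$ in $k$ layers in total. The Chebyshev choice of $P$ gives error at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2k}$.

For (R), let $\zeta=(-1,2,1,\dots,1)$ and $b=-3\lambda\zeta$, so that $\Pi=[\mathbf 1,b]$ has rank two. Let $w$ be the component of $e_2$ orthogonal to $\mathbf 1$ and $\zeta$. The vector $(1,2,-3,0,\dots,0)$ is orthogonal to both, so $\|w\|\ge2/\sqrt{14}>1/2$.

Apply Lemma A.2 with $v_0=w/\|w\|$, and put
$$x^\star=\frac{2\lambda}\mu\zeta+\lambda A^{-1}e_2.$$
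Since $\|A^{-1}e_2\|\le1/\mu$, we have $\operatorname{sign}x^\star=\operatorname{sign}\zeta=\zeta-e_2$. Together with $A\zeta=\mu\zeta$, this gives $Ax^\star+b+\lambda\operatorname{sign}x^\star=0$. So $x^\star$ is the minimizer. Its norm is at most $4\lambda\sqrt n/\mu$, whereas
$$\|\hat x-x^\star\|\ge|v^\top x^\star|=\lambda\|w\|E_k\|A^{-1}v_0\|\ge\frac{\lambda E_k}{2L}.$$
Dividing proves Proposition 3.5. ∎

## B Proofs of the Results in Section 4

### B.1 Full Proof of the Construction for Labeling

The network is permutation equivariant, so for the analysis we list the rows in their true order. A register is a block of $n$ coordinates, which we stack over the row tokens into an $n\times n$ matrix. A head with query, key and value registers $R_1,R_2,R_3$ returns $R_1R_2^\top R_3$.

All registers will be polynomials in $A$. It therefore suffices to follow one eigenvalue $x=\sin\theta\in[1/\kappa,1]$ of $A/L$, with $\theta\in(0,\pi/2]$. Define
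$$u_j=\sin(3^j\theta),\qquad f_j=\frac{u_j^2}{3^jx},\qquad \Sigma_j=f_0+\dots+f_j.$$
Then $u_0=f_0=\Sigma_0=x$. The triple-angle formula and the identity $(3-4u_j^2)^2=9-12u_j^2-4u_ju_{j+1}$ give
$$u_{j+1}=3u_j-4u_j^3,\qquad f_{j+1}=3f_j-\tfrac43f_j\,u_j\,(3u_j+u_{j+1}).$$
One layer computes $u_1$. Each later layer uses two heads to advance the four registers $(u_j,u_{j+1},f_j,\Sigma_j)$ by one step. We stop at $K=\lceil\log_3\kappa\rceil$.

Since $|u_j|\le\min\{1,3^jx\}$, we have $0\le f_j\le\min\{3^jx,(3^jx)^{-1}\}$. Summing two geometric series gives $\Sigma_K\le3$. Since $3^K\theta\ge1$ and $\theta\le\pi/2$, some $j\le K$ has $3^j\theta\in[\pi/4,3\pi/4]$. For this index,
$$f_j\ge\frac1{2\cdot3^j\theta}\ge\frac2{3\pi}>\frac15.$$
Hence $s=\Sigma_K/3$ lies in $[1/15,1]$.

The Newton–Schulz step $s^+=(3s-s^3)/2$ takes one layer, preserves $[0,1]$, and satisfies
$$1-(s^+)^2=\tfrac14(1-s^2)^2(4-s^2)\le(1-s^2)^2.$$
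After $\lceil\log_2(225\ln(1/\epsilon))\rceil$ steps, $1-s\le1-s^2\le\epsilon$. So $\|Y-I\|\le\epsilon$, and the total depth is as stated.

To solve (U), add a work token that is initialized and updated like a row equal to $-b$, but is masked as a key. Given the keys and values, every layer is linear in the querying token. Since $-b=\sum_ix_i^\star a_i$, this token remains the same linear combination of the row tokens. Its output is $Y^\top x^\star$, which is within $\epsilon\|x^\star\|$ of $x^\star$. ∎

### B.2 Full Proof of the Depth Bounds for Attention-Only Transformers

**Lower bound.** Choose a unit vector $v$ with $\Pi^\top v=0$. For $a\in\mathbb R$, set
$$A_a=avv^\top+\mu(I-vv^\top),\qquad O=I-2vv^\top,\qquad b=-v.$$
Then $O[A_a,\Pi]=[A_{-a},\Pi]$ and $O\mathbf 1=\mathbf 1$.

Let $Z$ be the matrix of row tokens at some layer. Heads read it only through $Z^\top Z$, and all rows undergo the same affine update. Replacing $Z$ by $OZ$ therefore multiplies the new row tokens by $O$ and leaves the work tokens unchanged. By induction this holds for the whole network.

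Each layer at most triples the degree in $a$. So $v^\top Y(A_a)v$ is an odd polynomial of degree at most $3^\ell$. Likewise $v^\top\hat x(A_a)$ is an even polynomial of degree at most $3^\ell-1$, which makes $a\,v^\top\hat x(A_a)$ odd of degree at most $3^\ell$.

For $a\in[\mu,L]$ we have $A_a\in\mathcal A$ and $x^\star=v/a$. Under either hypothesis, one of these two odd polynomials is thus within $\epsilon$ of $1$ on $[\mu,L]$. The first estimate in (3), with $2k+1=3^\ell$, gives $\epsilon\ge\rho^{3^\ell}$. The claim follows from $\ln(1/\rho)\le2/(\kappa-1)$.

**Identified rows.** We use the classical composition rule for Chebyshev polynomials. The identifiers let the rows store $R_0=((L+\mu)I-2A)/(L-\mu)$. Set $r_0=1/\rho$ and $x_0=-\gamma b$. One layer performs
$$R_{j+1}=4R_j^3-3R_j,\qquad x_{j+1}=\frac{r_j}{r_{j+1}}\big(4R_j^2+4r_jR_j+(4r_j^2-3)I\big)x_j,$$
where $r_{j+1}=4r_j^3-3r_j$. By induction, $x_j=(I-R_j/r_j)x^\star$ and $\|R_j\|\le1$. The number $r_\ell$ is the Chebyshev polynomial of degree $3^\ell$ evaluated at $1/\rho$. The error is therefore at most $1/r_\ell\le2\exp(-2\cdot3^\ell/\sqrt\kappa)$. ∎
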